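# Approximability of chance constrained portfolio selection with lognormal returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study long-only portfolio selection with linear side constraints and one chance constraint, when returns are multivariate lognormal with volatilities bounded by a constant. For every fixed $\varepsilon>0$ and arbitrary correlations, we give a randomized polynomial time algorithm that attains the optimal expected return of significance level $\alpha$, to any prescribed accuracy, with shortfall probability at most $2\alpha+\varepsilon$. The factor two is sharp. For $\alpha<\beta<2\alpha<1$, it is NP-hard to distinguish feasibility at level $\alpha$ from infeasibility at level $\beta$, even for independent identically distributed returns of sufficiently large constant volatility. When the number of side constraints is bounded, level $\alpha+\varepsilon$ can be achieved in quasi-polynomial time, and in polynomial time if the correlations are nonnegative. For each volatility bound and all but countably many $\alpha<1/2$, we also characterize the level at which the general problem passes from NP-hard to solvable in quasi-polynomial time.

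**Key words:** Chance Constraints, Portfolio Selection, Lognormal Distribution, Approximation Algorithms, Hardness of Approximation

## 1 Introduction

This paper concerns the portfolio problem

$$\operatorname*{Max}_{x\in X}\ \bar r^Tx\quad\text{s.t.}\quad p(x):=\mathsf{Prob}\{r^Tx<v\}\le\alpha. \tag{1.1}$$

Here $\alpha\in(0,1/2)$, and $X$ is cut out of the simplex $\Delta=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$ by linear inequalities, which we call *side constraints*. The returns are multivariate lognormal:

$$r_i=\bar r_i\exp\big(a_i^TZ-|a_i|^2/2\big),\quad i=1,\dots,n, \tag{1.2}$$

where $Z$ is a standard normal vector in $\mathbb R^d$. We call $a_i$ the *loading* and $|a_i|$ the *volatility* of asset $i$. The correlations are nonnegative exactly when $a_i^Ta_l\ge0$ for all $i,l$.

With normal returns, (1.1) is a second order conic program. Pagnoncelli, Ahmed and Shapiro [16] studied the lognormal case with $X=\Delta$. They compared sample average, scenario, Conditional Value-at-Risk and moment matching approximations. Since the true efficient frontier was unavailable, they judged these against statistical bounds. Their study leaves open how close to that frontier an efficient method can come.

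Scenario approximations [5] and convex approximations [15] guarantee feasibility, but may be conservative. For finitely supported returns the problem is NP-hard [3], which does not settle the lognormal case. Approximation schemes are known for related problems with independent coefficients [7, 8], and guarantees with a relaxed significance level are known for covering problems [19]. For lognormal portfolios, Gulisashvili and Tankov [12] determined the tail asymptotics, and Gach and Hochgerner [11] studied concavity of the quantiles in the tails. We know of no earlier determination of the approximability of (1.1) at a fixed level.

Say that an algorithm *achieves level* $\beta$ if, whenever (1.1) is feasible, it returns with high probability some $x\in X$ with $p(x)\le\beta$ whose expected return is at least the optimal value of (1.1) minus a tolerance. The tolerance is given in binary as part of the input. With the volatility bound and $\varepsilon>0$ fixed, we prove the following.

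* Level $2\alpha+\varepsilon$ can be achieved in polynomial time, for arbitrary correlations and side constraints (Theorem 1).
* With a bounded number of side constraints, level $\alpha+\varepsilon$ can be achieved in quasi-polynomial time, and in polynomial time for nonnegative correlations (Theorem 2). This covers the problem of [16].
* Every level below $2\alpha$ is NP-hard to achieve once the volatility bound is large enough. For every positive volatility bound, some level above $\alpha$ is NP-hard to achieve (Theorem 3).
* For each volatility bound, the threshold between NP-hardness and quasi-polynomial time is given by a variational formula, except possibly at countably many $\alpha$ (Theorem 4).

A portfolio return is close to a convex function of a few normal factors plus independent normal noise. Our algorithms approximate the first part. Extra noise can reduce the shortfall probability, by a factor of at most two, and finding a portfolio that supplies this noise is the NP-hard part.

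Several of the techniques have earlier sources. Splitting off a few influential directions and applying a central limit theorem to the rest is used in [7, 8, 9]. Our search is an energy increment argument in the spirit of Frieze and Kannan [10]. We also use Maurey's sampling argument [17], an amplification idea of Babai and Kimmel [2], and the difficulty of maximizing a norm over a polytope (cf. Brieden [4]).

Section 2 proves comparison results for sums of lognormals that are uniform in the dimension. Section 3 gives the algorithms, Section 4 gives the matching hardness results, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|f\|=(\mathbb Ef^2)^{1/2}$. Both the $L^2$ and the trace inner products are denoted by $\langle\cdot,\cdot\rangle$. The standard normal cdf is $\Phi$, and $\Phi(z_\alpha)=1-\alpha$. The letter $N$ denotes a standard normal variable independent of everything else.

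## 2 Theoretical background

Fix a volatility bound $\sigma>0$. Constants may depend on $\sigma$, but never on $n$ or $d$. Put $e_a:=\exp(a^TZ-|a|^2/2)$, so that $\mathbb E[e_ae_b]=\exp(a^Tb)$. Let $\mathcal F$ be the class of finite sums

$$f=c+\sum_iw_ie_{a_i},\qquad c\in\mathbb R,\quad w_i\ge0,\quad |a_i|\le\sigma, \tag{2.1}$$

in any dimension $d$. Each such $f$ is a convex function of $Z$. Define

$$g(f):=\mathbb E\nabla f=\sum_iw_ia_i,\qquad A(f):=\mathbb E\nabla^2f=\sum_iw_ia_ia_i^T.$$

The component $f^{(j)}$ of degree $j\ge1$ in the Hermite expansion of $f$ has squared norm $\sum_{i,l}w_iw_l(a_i^Ta_l)^j/j!$. Hence

$$|g(f)|^2+\tfrac12\|A(f)\|_F^2\le\|f\|^2, \tag{2.2}$$

$$\|f^{(j)}\|^2\le\frac{\sigma^{2j-4}}{j!}\,\|A(f)\|_F^2,\qquad j\ge2. \tag{2.3}$$

Inequality (2.2) also holds for differences of members of $\mathcal F$, whereas (2.3) uses $w_i\ge0$.

For a subspace $U$ with orthogonal projection $P$, let

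$$\mathbb E_Uf:=\mathbb E[f\mid PZ]=c+\sum_iw_ie_{Pa_i}.$$

Then $\mathbb E_Uf\in\mathcal F$ and $A(\mathbb E_Uf)=PA(f)P$.

We use two published results.

**(K)** (Kwapień [14]) An integrable convex function $h$ of a normal vector satisfies $\mathsf{Prob}\{h\le\mathbb Eh\}\ge1/2$.

**(C)** (Chatterjee [6, Theorem 2.2]) Let $h$ be a $C^2$ function of $Z$ with finite fourth moment and positive variance. Put $\kappa_1^4=\mathbb E|\nabla h|^4$ and $\kappa_2^4=\mathbb E\|\nabla^2h\|_{op}^4$. The total variation distance between $h$ and the normal law with the same mean and variance is at most $2\sqrt5\,\kappa_1\kappa_2/\operatorname{Var}h$.

In statements about sequences we suppress the index and allow $d$ to vary. For random variables, "bounded" and $o(1)$ refer to the $L^2$ norm.

**Proposition 1** *Let $f,f'$ be bounded sequences in $\mathcal F$ with $\|A(f)\|_{op}\to0$ and $\|A(f')\|_{op}\to0$. If the means and covariances of $(f,f')$ converge, then $(f,f')$ converges in distribution to the normal pair with the limiting moments.*

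**Proof.** For $M>0$ we have $0\preceq\nabla^2f\preceq MA(f)+H$, where $H=\sum_iw_i(e_{a_i}-M)_+a_ia_i^T$. Expanding $\|H\|_F^2$ and applying Minkowski's inequality gives

$$\big(\mathbb E\|H\|_F^4\big)^{1/2}\le\|A(f)\|_F^2\sup_{|a|\le\sigma}\big(\mathbb E(e_a-M)_+^4\big)^{1/2}.$$

The supremum tends to zero as $M\to\infty$. Thus $\mathbb E\|\nabla^2f\|_{op}^4\to0$, and likewise for $f'$.

Let $h$ be a fixed linear combination of $f$ and $f'$. Then $\kappa_2\to0$. By (2.2) and (2.3), $\mathbb E|\nabla h|^2=\sum_jj\|h^{(j)}\|^2$ is bounded. The Gaussian Poincaré inequality, applied to $|\nabla h|^2$, yields

$$\kappa_1^4\le(\mathbb E|\nabla h|^2)^2+4\kappa_1^2\kappa_2^2,$$

so $\kappa_1$ is bounded. If $\operatorname{Var}h$ has a positive limit, (C) shows that $h$ is asymptotically normal. Otherwise $h$ converges to a constant. The Cramér–Wold theorem completes the proof. ∎

**Proposition 2** *For every $\varepsilon>0$ there is $\theta>0$ such that $\mathsf{Prob}\{|f|\le\theta\|f\|\}\le\varepsilon$ for all nonzero $f\in\mathcal F$.*

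**Proof.** Otherwise there is a sequence with $\|f\|=1$, $\theta\to0$ and $\mathsf{Prob}\{|f|\le\theta\}>\varepsilon$. We may assume that $\mathbb Ef$ and $\lambda:=\|A(f)\|_{op}$ converge. If $\lambda\to0$, Proposition 1 gives a normal limit with second moment one. Such a law has no atom at zero, a contradiction.

Suppose that $\lambda$ has a positive limit. Let $u$ be a unit eigenvector for $\lambda$, and put $\bar a=\lambda^{-1}\sum_iw_i(a_i^Tu)^2a_i$. Then $|\bar a|\le\sigma$, and Jensen's inequality gives

$$\partial_u^2f(z)\ge\lambda\exp(\bar a^Tz-\sigma^2/2).$$

If a function has second derivative at least $\kappa$ on an interval, it takes values in $[-\theta,\theta]$ on a subset of length at most $4\sqrt{\theta/\kappa}$. Apply this on each line parallel to $u$, inside the set $\{\bar a^Tz\ge-\sigma M\}$. We obtain

$$\mathsf{Prob}\{|f|\le\theta\}\le\Phi(-M)+4\big(\theta e^{\sigma M+\sigma^2/2}/\lambda\big)^{1/2}.$$

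For large fixed $M$ this is eventually less than $\varepsilon$. ∎

**Proposition 3** *Let $f$ be a bounded sequence in $\mathcal F$. Let $V$ be subspaces, with projections $R$, such that $\sqrt{\dim V}\,\|(I-R)A(f)\|_{op}\to0$. Then*

$$f=\mathbb E_Vf+(\mathbb E_{V^\perp}f-\mathbb Ef)+o(1).$$

**Proof.** Write $A=A(f)$, $Q=I-R$, $s_{il}=a_i^TRa_l$ and $t_{il}=a_i^TQa_l$. Since $e_a=e_{Ra}e_{Qa}$, the remainder equals $\sum_iw_i(e_{Ra_i}-1)(e_{Qa_i}-1)$. Its squared norm is

$$\sum_{i,l}w_iw_l(e^{s_{il}}-1)(e^{t_{il}}-1).$$

For $|s|,|t|\le\sigma^2$ we have $|(e^s-1)(e^t-1)-st|\le C|st|(|s|+|t|)$. Moreover,

$$\sum w_iw_ls_{il}t_{il}=\|QAR\|_F^2,\quad\sum w_iw_ls_{il}^2=\|RAR\|_F^2,\quad\sum w_iw_lt_{il}^2=\|QAQ\|_F^2.$$

The first of these sums is at most $\dim V\cdot\|QA\|_{op}^2\to0$, and the other two are bounded. By the Cauchy–Schwarz inequality, it remains to show that $\sum w_iw_ls_{il}^2t_{il}^2\to0$. This sum is at most

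$$\sigma^2\sum_iw_i|Ra_i|^2\,a_i^TQAQa_i\le\sigma^4\operatorname{tr}(RA)\|QA\|_{op}\le\sigma^4\|A\|_F\sqrt{\dim V}\,\|QA\|_{op},$$

which tends to zero. ∎

The next result is the basis of our algorithms. Think of $f^*$ as an unknown good portfolio and of $f$ as a computed one. In part (i), the subspace $U$ only needs to capture the influential directions of $f$.

**Proposition 4** *For every $\varepsilon>0$ there is $\eta\in(0,1)$ with the following property. Let $f,f^*\in\mathcal F$ satisfy $\|f\|\le2$ and $1/2\le\|f^*\|\le1$. Let $U$ be a subspace, with projection $P$, such that*

$$\|(I-P)A(f)\|_{op}\le\eta,\qquad\|\mathbb E_U(f^*-f)\|\le\eta. \tag{2.4}$$

*(i) If*

$$|(I-P)g(f)|\le\eta,\qquad|\langle f^*-f,f\rangle|\le\eta, \tag{2.5}$$

*then $\mathsf{Prob}\{f<0\}\le2\,\mathsf{Prob}\{f^*<0\}+\varepsilon$.*

*(ii) If*

$$\|(I-P)A(f^*)\|_{op}\le\eta \tag{2.6}$$

*and $s\ge0$ satisfies $\big|\|f\|^2+s^2-\|f^*\|^2\big|\le\eta$, then*

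$$\big|\mathsf{Prob}\{f+sN<0\}-\mathsf{Prob}\{f^*<0\}\big|\le\varepsilon.$$

**Proof.** Suppose that one of the assertions has a sequence of counterexamples with $\eta\to0$. Write $A=A(f)$ and $A^*=A(f^*)$. Note that $\|A-PAP\|_{op}\le2\eta$.

Let $\mu_j$ be the sum of the squares of the $j$-th largest eigenvalues of $PAP$, $PA^*P$ and $A^*$, with $\mu_j=0$ for $j>d$. By (2.2), $\sum_j\mu_j\le12$. Comparison with the harmonic series gives an integer $1\le D\le1/\eta$ with $D\mu_D\le12/\ln(1/\eta)$. Consequently

$$\sqrt D\,(\sqrt{\mu_D}+\eta)\to0. \tag{2.7}$$

"Leading eigenvectors" will mean the first $D$, or all of them if there are fewer. Those of $PAP$ and $PA^*P$ are taken within $U$.

(i) Let $U'\subset U$ be spanned by $Pg(f)$ and the leading eigenvectors of $PAP$. Let $V$ be spanned by $U'$ and the leading eigenvectors of $A^*$. Denote their projections by $P'$ and $R$. Then $\dim V\le2D+1$ and

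$$\|(I-P')A\|_{op}\le\sqrt{\mu_D}+2\eta,\qquad\|(I-R)A^*\|_{op}\le\sqrt{\mu_D}.$$

By (2.7) and Proposition 3,

$$f=\mathbb E_Vf+W+o(1),\qquad f^*=\mathbb E_Vf^*+W^*+o(1), \tag{2.8}$$

where $W=\mathbb E_{V^\perp}f-\mathbb Ef$ and $W^*=\mathbb E_{V^\perp}f^*-\mathbb Ef^*$. The pair $(W,W^*)$ is centered and independent of $RZ$.

Now apply Proposition 3 to $f$ and $U'$, and then apply $\mathbb E_V$. With $V'=V\cap(U')^\perp$, this gives

$$\mathbb E_Vf=\mathbb E_{U'}f+(\mathbb E_{V'}f-\mathbb Ef)+o(1).$$

By (2.3), the term in parentheses has squared norm at most

$$|(I-P)g(f)|^2+C\dim V\cdot\|(I-P')A\|_{op}^2\to0.$$

Since $U'\subset U$, it follows from (2.4) that

$$\mathbb E_Vf=\mathbb E_{U'}f+o(1)=\mathbb E_{U'}f^*+o(1). \tag{2.9}$$

In particular, $\langle\mathbb E_V(f^*-f),\mathbb E_Vf\rangle\to0$. Together with (2.5) and (2.8), this implies $\langle W^*-W,W\rangle\to0$.

By Proposition 1, along a subsequence $(W,W^*)$ converges in distribution to a centered normal pair $(G,G^*)$ in which $G^*-G$ is independent of $G$. Take this pair independent of $Z$. Given $(P'Z,G)$, the variable $\mathbb E_Vf^*+G^*$ is a convex function of a normal vector, with conditional mean $\mathbb E_{U'}f^*+G$.

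Fix $\theta>0$. Using (2.8) and (2.9), then (K) conditionally, and then (2.8) again, we get

$$\begin{aligned}\mathsf{Prob}\{f<0\}&\le\mathsf{Prob}\{\mathbb E_{U'}f^*+G\le\theta/2\}+o(1)\\&\le2\,\mathsf{Prob}\{\mathbb E_Vf^*+G^*\le\theta/2\}+o(1)\\&\le2\,\mathsf{Prob}\{f^*\le\theta\}+o(1).\end{aligned}$$

In the first and last lines, $(W,W^*)$ is exchanged with its limit by a Skorokhod coupling independent of $RZ$. By Proposition 2, we can choose $\theta$ so that $\mathsf{Prob}\{|f^*|\le\theta\}\le\varepsilon/4$ throughout the sequence. This contradicts the failure of (i).

(ii) Let $V\subset U$ be spanned by the leading eigenvectors of $PAP$ and $PA^*P$. By (2.6), we also have $\|A^*-PA^*P\|_{op}\le2\eta$. Hence (2.8) holds again, and now $\mathbb E_Vf^*=\mathbb E_Vf+o(1)$. Therefore

$$\operatorname{Var}W^*=\operatorname{Var}W+s^2+o(1).$$

Pass to a subsequence on which these variances, the number $s$ and the law of $\mathbb E_Vf$ converge. By Proposition 1 and independence, $f+sN$ and $f^*$ have the same limit law. By Proposition 2, this law has no atom at zero. The two probabilities in (ii) thus have the same limit, a contradiction. ∎

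## 3 The lognormal portfolio problem

### 3.1 The model

An instance consists of rational $\bar r_i>0$, $a_i$, $v$ and side constraints, with $|a_i|\le\sigma$ and $n\ge2$. Let $L$ be its binary length. Write

$$f_x:=r^Tx-v\in\mathcal F,\qquad p^*:=\inf_{x\in X}p(x).$$

The weights of $f_x$ in (2.1) are $w_i=\bar r_ix_i$. In particular, $g(f_x)$ and $A(f_x)$ are rational linear functions of $x$.

We state the algorithms for the problem of minimizing $p$ over a nonempty $X$. To treat (1.1), add the constraint $\bar r^Tx\ge t$ and bisect on $t$. Accept $t$ if the estimated shortfall probability of the output meets the level guaranteed for $p^*\le\alpha$, up to the estimation error. With high probability, every tested $t$ below the optimal value is accepted. This adds one side constraint and an arbitrarily small constant to the level.

**Proposition 5** *In polynomial time one can either find $x\in X$ with $f_x=0$, and hence $p(x)=0$, or conclude that $2^{-\mathrm{poly}(L)}\le\|f_x\|\le2^{\mathrm{poly}(L)}$ for all $x\in X$.*

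**Proof.** The upper bound is immediate. Collect equal loadings to write $f_x=\sum_bc_b(x)e_b$, with the constant included in the term $b=0$. The number $\min_{x\in X}\max_b|c_b(x)|$ is the value of a rational linear program. It is therefore zero or at least $2^{-\mathrm{poly}(L)}$.

Fix $b$ and consider the polynomial

$$\pi(a)=\prod_{b'\ne b}\frac{(a-b')^T(b-b')}{|b-b'|^2}=\sum_\nu\pi_\nu a^\nu.$$

Its degree is at most $n$, and $\sum_\nu|\pi_\nu|\le2^{\mathrm{poly}(L)}$. Since $\mathbb E\partial^\nu e_a=a^\nu$, we have $c_b(x)=\sum_\nu\pi_\nu\mathbb E\partial^\nu f_x$. Gaussian integration by parts gives $|\mathbb E\partial^\nu f_x|\le\sqrt{\nu!}\,\|f_x\|$. Hence $|c_b(x)|\le2^{\mathrm{poly}(L)}\|f_x\|$. ∎

From now on we assume the second alternative. Dividing $\bar r$ and $v$ by the same positive number does not change $p$. We run each construction below for all of the polynomially many relevant powers of two. For any given target $x^*\in X$, one of these runs has

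$$1/2\le\|f^*\|\le1,\qquad\text{where } f^*:=f_{x^*}. \tag{3.1}$$

The constructions are deterministic and produce lists of candidates. Randomness is used only to estimate $p$ on the list and select the smallest estimate. By Hoeffding's inequality, for a list of $K$ points and failure probability $\delta$, a sample of size $O(\varepsilon^{-2}\log(2K/\delta))$ loses at most $\varepsilon$. By Propositions 2 and 5, polynomially many bits of precision suffice in the simulation.

### 3.2 Candidate solutions

Call $(x,U)$ an *$\eta$-match* for $x^*$ if $x\in X$ and $f=f_x$ satisfies (2.4), (2.5) and

$$\|f\|^2\le\|f^*\|^2+\eta.$$

Call the match *strong* if (2.6) holds as well. Matches can be found by solving a bounded number of convex quadratic programs.

**Proposition 6** *Fix a rational $\eta\in(0,1)$ and an integer $k\ge0$. Given an instance and a subspace $U_0$ spanned by at most $k$ loadings, one can compute in polynomial time a list of pairs $(x,U)$, with $U\supset U_0$, that contains an $\eta$-match for every $x^*\in X$ satisfying (3.1). The length of the list and the dimensions of the subspaces are bounded in terms of $\sigma,\eta,k$.*

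**Proof.** We build a tree of polytopes with root $X$. The construction uses a constant $\kappa\in(0,\eta/2]$, specified below.

At a nonempty node $Y$, compute $x\in Y$ minimizing

$$\|f_x\|^2=(\bar r^Tx-v)^2+\sum_{i,l}\bar r_i\bar r_lx_ix_l\big(e^{a_i^Ta_l}-1\big)$$

to within $\kappa^2/32$. By the Schur product theorem, truncating the exponential series gives a convex rational quadratic. This step therefore takes polynomial time [13]. Discard the node if an evaluation to accuracy $1/2$ certifies that $\|f_x\|^2>2$. Every retained node has $\|f_x\|\le2$.

Start with $U=U_0+\operatorname{span}\{g(f_x)\}$. While some $u\perp U$ satisfies $|A(f_x)u|>\eta|u|$, adjoin such a vector to $U$. A rational one can be found by symmetric Gaussian elimination. The adjoined vectors are orthogonal and $\|A(f_x)\|_F^2\le8$, so $\dim U\le k+1+8/\eta^2$ at termination. Record $(x,U)$. The first inequalities in (2.4) and (2.5) now hold.

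By (2.3), there is a constant $m$ such that the part of $\mathbb E_U(f^*-f_x)$ of Hermite degree above $m$ has norm at most $\eta/2$, for every target. The *tests* at this node are $f_x/2$ and the orthonormal Hermite polynomials on $U$ of degree at most $m$. Each has norm at most one. Their number is bounded by a constant $T$ that does not depend on $\kappa$. Set $\kappa=\eta/(2T)$.

For each test $\varphi$ and each sign, create a child of $Y$ by adding one rational linear inequality in $y$. Choose it so that, on $\Delta$, it is implied by $\pm\langle f_y-f_x,\varphi\rangle\ge\kappa$ and implies $\pm\langle f_y-f_x,\varphi\rangle\ge\kappa/2$. This is done by rounding the coefficients, which have explicit formulas. Stop the tree at depth $\lceil32/\kappa^2\rceil+1$.

Suppose that $x^*\in Y$. Then $\|f_x\|^2\le\|f^*\|^2+\kappa^2/32$, so the node is retained. If $|\langle f^*-f_x,\varphi\rangle|\le\kappa$ for all tests, then $(x,U)$ is an $\eta$-match.

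Otherwise $x^*$ belongs to a child, whose computed point $y$ satisfies $\|f_y-f_x\|\ge\kappa/2$. Since $(x+y)/2\in Y$, the parallelogram law gives

$$\|f_x\|^2+\|f_y\|^2=2\|f_{(x+y)/2}\|^2+\tfrac12\|f_y-f_x\|^2\ge2\|f_x\|^2-\frac{\kappa^2}{16}+\frac{\kappa^2}8.$$

Thus the squared norm increases by at least $\kappa^2/16$. It stays below $2$ on nodes containing $x^*$, so a match occurs before the depth limit. ∎

**Theorem 1** *Fix $\sigma,\varepsilon>0$. There is a randomized polynomial time algorithm that, for every instance with volatilities at most $\sigma$, returns with high probability a point $x\in X$ with*

$$p(x)\le2p^*+\varepsilon.$$

*Consequently, level $2\alpha+\varepsilon$ can be achieved for (1.1) in polynomial time.*

**Proof.** Take a rational $\eta$ as in Proposition 4, and apply Proposition 6 with $U_0=\{0\}$. Choose a target with $p(x^*)\le p^*+\varepsilon$. By Proposition 4(i), its match satisfies $p(x)\le2p^*+3\varepsilon$. Selection from the list loses another $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ proves the first assertion, and bisection gives the second. ∎

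### 3.3 Strong matches

To improve on the factor two, we must also locate the influential directions of the unknown portfolio.

**Proposition 7** *Fix a rational $\eta\in(0,1)$. In time $L^{O(\log n)}$ one can compute a list of pairs $(x,U)$, with $\dim U$ bounded by a constant, that contains a strong $\eta$-match for every $x^*\in X$ satisfying (3.1). If the correlations are nonnegative, polynomial time suffices.*

**Proof.** Let $w_i^*$ be the weights of $f^*$, and write $A^*=A(f^*)$ and $g^*=g(f^*)$.

*Nonnegative correlations.* The numbers $a_i^Tg^*$ are nonnegative, and $\sum_iw_i^*a_i^Tg^*=|g^*|^2\le1$. Call $i$ heavy if $a_i^Tg^*>\eta/2$, and light otherwise. The heavy indices have total weight at most $2/\eta$.

The light part of $A^*$ has the same nonzero eigenvalues as the matrix $(a_i^Ta_lw_l^*)_{i,l\text{ light}}$. This matrix is nonnegative with row sums at most $\eta/2$. So the light part has operator norm at most $\eta/2$.

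Sample $k$ heavy indices in proportion to their weights. The variance of the resulting average shows that the heavy part of $A^*$ lies within Frobenius distance $2\sigma^2/(\eta\sqrt k)$ of a combination of $k$ matrices $a_ia_i^T$. Choose $k$ so that this distance is at most $\eta/2$. Then (2.6) holds whenever $U$ contains the corresponding loadings. It suffices to apply Proposition 6 to every $U_0$ spanned by at most $k$ loadings.

*Arbitrary correlations.* Put $\tau=\eta/2$ and let $B^*=(A^*-\tau I)_+$ be the positive semidefinite part of $A^*-\tau I$. Its rank is at most $2/\tau^2$ and its trace is at most $2/\tau$.

Fix a rational $\zeta>0$. We claim that one can enumerate $L^{O(\log n)}$ vectors $\ell\in\mathbb Q^n$, without knowing $x^*$, so that one of them satisfies

$$\Big|\sum_l\bar r_lx_l\ell_l-\langle A(f_x),B^*\rangle\Big|\le\zeta\quad\text{for all }x\in X\text{ with }\|f_x\|\le2. \tag{3.2}$$

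Let $u$ be a unit eigenvector of $A^*$ with eigenvalue $\lambda>\tau$, and put $c_i=a_i^Tu$. Draw an index $i$ with probability $w_i^*c_i^2/\lambda$. Round $1/c_i$ randomly, without bias, to an adjacent signed power of two $\chi$. The vector $b=\chi a_i$ satisfies

$$\mathbb Eb=u,\qquad\mathbb E\,bb^T\preceq4A^*/\tau.$$

Form $O(\log n)$ independent averages $\bar b$, each of $k$ copies of $b$. Let $m_l$ be the median of the numbers $a_l^T\bar b$. By the Chebyshev and Hoeffding inequalities, with probability at least $3/4$,

$$(m_l-c_l)^2\le\frac{16}{k\tau}\,a_l^TA^*a_l\quad\text{for all }l. \tag{3.3}$$

A single draw has $|c_i|\le\theta$ with probability at most $\theta^2\sum_iw_i^*/\tau$. Also $\sum_iw_i^*\le2^{\mathrm{poly}(L)}$ and $|c_i|\le\sigma$. Hence some outcome satisfying (3.3) uses only powers of two with polynomially bounded exponents. For fixed $k$, there are $L^{O(\log n)}$ such outcomes.

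If $w$ is the weight vector of some $f_x$ with $\|f_x\|\le2$, then (3.3) gives

$$\sum_lw_l(m_l-c_l)^2\le\frac{16}{k\tau}\langle A(f_x),A^*\rangle\le\frac{64}{k\tau}.$$

Since $\sum_lw_lc_l^2=u^TA(f_x)u\le3$, the sum $\sum_lw_lm_l^2$ approximates $u^TA(f_x)u$ uniformly as $k$ grows. Do this for each of the boundedly many eigenvectors of $B^*$ with positive eigenvalue, and enumerate those eigenvalues on a fixed fine grid. The corresponding combinations of the vectors $(m_l^2)_l$ prove the claim.

Now, for each $\ell$ and each multiple $t$ of $\zeta$ in $[0,2]$, apply Proposition 6 with a tolerance $\eta'\le\eta$ to

$$X\cap\Big\{x:\sum_l\bar r_lx_l\ell_l\ge t-\zeta\Big\}.$$

Consider the run in which (3.2) holds and $0\le\langle A^*,B^*\rangle-t\le\zeta$. Its polytope contains $x^*$. The resulting match $(x,U)$ satisfies

$$\langle A^*-A(f_x),B^*\rangle\le3\zeta.$$

Put $A^\circ=PA^*P$ and $B^\circ=(A^\circ-\tau I)_+$. By (2.2) and (2.4), $\|A(f_x)-A^\circ\|_{op}\le4\eta'$. Since $B^\circ=PB^\circ P$, we have $\langle A^*-A^\circ,B^\circ\rangle=0$. Projection onto the positive semidefinite cone is firmly nonexpansive, so

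$$\|B^*-B^\circ\|_F^2\le\langle A^*-A^\circ,B^*-B^\circ\rangle\le3\zeta+8\eta'/\tau.$$

Choose $\zeta$ and $\eta'$ so that the right side is at most $\tau^2$. Since $\|A^*-B^*\|_{op}\le\tau$ and $(I-P)B^\circ=0$, we obtain $\|(I-P)A^*\|_{op}\le2\tau=\eta$. ∎

### 3.4 A bounded number of side constraints

By Proposition 4(ii), a strong match lacks only some independent normal noise. When $X$ has few side constraints, either that noise can be supplied by a few vertices, or the target itself can be approximated using a few vertices.

**Theorem 2** *Fix $\sigma,\varepsilon>0$ and a bound on the number of side constraints. For instances with volatilities at most $\sigma$, there is a randomized algorithm, running in time $L^{O(\log n)}$, that returns with high probability a point $x\in X$ with*

$$p(x)\le p^*+\varepsilon.$$

*For nonnegative correlations the running time is polynomial. Level $\alpha+\varepsilon$ can be achieved for (1.1) within the same time bounds.*

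**Proof.** It suffices to construct a list that contains, for every target $x^*$, a point with shortfall probability at most $p(x^*)+\varepsilon$. Choose a rational $\eta$ such that Proposition 4 holds with $5\eta$. We process every pair supplied by Proposition 7, and analyze a strong $\eta$-match $(x,U)$ for $x^*$.

Take a rational orthogonal basis $(u_j)$ of $U$ with $1/2\le|u_j|\le1$, and define

$$Y=\big\{y\in X:\ |\mathbb Ef_y|\le1,\ \ |u_j^Tg(f_y)|\le1\ \text{for all } j,\ \ \operatorname{tr}(PA(f_y))\le2\dim U\big\}.$$

By (2.2), $x^*\in Y$. By (2.3), there is a constant $K$ with $\|\mathbb E_Uf_y\|\le K$ on $Y$. Since $Y$ is cut out of $\Delta$ by boundedly many inequalities, its vertices can be enumerated in polynomial time.

For each vertex $y$, compute a rational $n_y$ between $\max(1,\|f_y\|)$ and twice that number. Write $x^*=\sum_y\pi_yy$ as a convex combination of vertices, and let $\Lambda=\sum_y\pi_yn_y$. Draw vertices $y_1,y_2,\dots$ independently with probabilities $\pi_yn_y/\Lambda$. The functions $h_j=f_{y_j}/n_{y_j}$ have norm at most one, and their mean over the draw is $f^*/\Lambda$. We distinguish two cases, using a large constant $\Lambda_0$.

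*Case 1: $\Lambda>\Lambda_0$.* Put $k=\lceil64/\eta^2\rceil$ and $S=\sum_{j\le k}h_j$. A draw has $n_y\le M$ with probability at most $M/\Lambda$, and $n_{y_j}>2$ implies $\|h_j\|\ge1/2$. For $\Lambda\ge4$, the mean of $\|S\|^2$ over the draws is therefore at least $k/8$. Since $\|S\|^2\le k^2$, we have $\|S\|^2\ge k/16$ with probability at least $1/(16k)$.

For $j\ne l$, the nonnegative quantity $\langle A(h_j),A(h_l)\rangle$ has mean $\|A(f^*)\|_F^2/\Lambda^2\le2/\Lambda^2$. If $\Lambda_0$ is large, Markov's inequality and a union bound give an outcome with

$$\|S\|\ge\sqrt k/4,\qquad n_{y_j}\ge\sqrt\Lambda\ \text{ for all }j,\qquad\langle A(h_j),A(h_l)\rangle\le1/\Lambda\ \text{ for all }j\ne l.$$

The matrix $A(S)$ has the same operator norm as the block matrix with blocks $A(h_j)^{1/2}A(h_l)^{1/2}$. The diagonal blocks have norm at most $\sqrt2$, and the others have Frobenius norm at most $\Lambda^{-1/2}$. Thus $\|A(S)\|_{op}\le\sqrt2+k/\sqrt\Lambda$. For large $\Lambda_0$, the function $\bar S=S/\|S\|$ therefore satisfies

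$$\|A(\bar S)\|_{op}\le8/\sqrt k\le\eta,\qquad\|\mathbb E_U\bar S\|\le4K\sqrt{k/\Lambda}\le\eta.$$

The function $c\mapsto\|f_x+c\bar S\|^2-\|f^*\|^2$ is at most $\eta$ at $c=0$ and nonnegative at $c=3$. Its absolute value is therefore at most $\eta$ somewhere in $[0,3]$. Hence a fixed, sufficiently fine grid in $[0,12]$ contains a point $t$ such that $\tilde f=f_x+tS$ satisfies

$$t\|S\|\le4,\qquad\big|\|\tilde f\|^2-\|f^*\|^2\big|\le2\eta.$$

Proposition 4(ii), with tolerance $5\eta$ and $s=0$, gives $\mathsf{Prob}\{\tilde f<0\}\le p(x^*)+\varepsilon$. Finally, $\tilde f$ is a positive multiple of $f_{\tilde x}$, where $\tilde x\in X$ is the convex combination of $x,y_1,\dots,y_k$ with weights proportional to $1,t/n_{y_1},\dots,t/n_{y_k}$.

*Case 2: $\Lambda\le\Lambda_0$.* For every $k'$, some outcome satisfies

$$\Big\|\frac\Lambda{k'}\sum_{j\le k'}h_j-f^*\Big\|\le\frac{\Lambda_0}{\sqrt{k'}}.$$

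For a sufficiently large constant $k'$, Proposition 2 and Chebyshev's inequality give $\mathsf{Prob}\{\sum_jh_j<0\}\le p(x^*)+\varepsilon$. This is the shortfall probability of the convex combination of the $y_j$ with weights proportional to $1/n_{y_j}$.

The algorithm enumerates all $k$-tuples and $k'$-tuples of vertices and all grid values $t$. This takes polynomial time for each pair $(x,U)$ and covers both cases. ∎

## 4 Hardness of approximation

For constants $\alpha<\beta$, let $\mathrm{Gap}(\alpha,\beta)$ be the problem of distinguishing instances in which some $x\in X$ has $p(x)\le\alpha$ from instances with $p^*>\beta$. An algorithm achieving a fixed level below $\beta$ solves this problem, because its output can be checked by simulation. If the gap problem is NP-hard, no randomized polynomial time algorithm achieves such a level unless $\mathrm{NP}\subset\mathrm{BPP}$.

We reduce from Label Cover. An instance is a bipartite graph whose left vertices have equal positive degrees, together with a map $\pi_{ij}$ from a left alphabet to a right alphabet for each edge $(i,j)$. A labeling satisfies $(i,j)$ if $\pi_{ij}$ maps the label of $i$ to that of $j$. By [1, 18], for every $\gamma>0$ there are constant size alphabets, the left at least as large as the right, for which it is NP-hard to distinguish the following cases:

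* some labeling satisfies all edges;
* every labeling satisfies at most a fraction $\gamma$ of the edges.

**Proposition 8** *Let $F\in\mathcal F$ be nonconstant with rational loadings, and suppose that for some $s\ge0$,*

$$\mathsf{Prob}\{F+sN<0\}<\alpha<\beta<\mathsf{Prob}\{F<0\}. \tag{4.1}$$

*Then $\mathrm{Gap}(\alpha,\beta)$ is NP-hard for instances consisting of the assets of $F$ and further independent assets of any prescribed rational volatility $\sigma'>0$. All assets may be taken to have mean one.*

**Proof.** A nonconstant analytic function of $Z$ has no atoms. Hence (4.1) survives small changes of the parameters. We may assume that $F=c+\sum_lw_le_{a_l}$ has rational coefficients. We may also assume that $s^2=\omega^2\operatorname{Var}\xi$, where $\omega>0$ is rational and $\xi$ is lognormal with mean one and volatility $\sigma'$.

Take a Label Cover instance with $m$ left and $m'$ right vertices. By taking disjoint copies, assume that $m$ is a sufficiently large perfect square. Consider the polytope of nonnegative $(y,y')$ satisfying

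$$\sum_hy_{ih}=1,\qquad\sum_{h'}y'_{jh'}=1,\qquad y_{ih}\le y'_{j,\pi_{ij}(h)} \tag{4.2}$$

for all vertices $i,j$, edges $(i,j)$ and left labels $h$, respectively. It contains the uniform distributions, so it is nonempty.

With independent copies $\xi_{ih},\xi'_{jh'}$ of $\xi$, also independent of $F$, set

$$T(y,y')=\frac\omega{\sqrt m}\sum_{i,h}y_{ih}(\xi_{ih}-1)+\frac1{mm'}\sum_{j,h'}y'_{jh'}(\xi'_{jh'}-1).$$

The total asset weight in $F+T$ is the constant $M=\sum_lw_l+\omega\sqrt m+1/m$. Dividing the weights by $M$ maps (4.2) onto a rational polytope $X\subset\Delta$. With $v=(\omega\sqrt m+1/m-c)/M$, we have $f_x=(F+T)/M$.

If some labeling satisfies all edges, its indicator vectors satisfy (4.2). For this point the central limit theorem shows that $T$ converges in distribution to $sN$ as $m\to\infty$. Hence $p(x)<\alpha$ for large $m$.

Suppose instead that no labeling satisfies more than a fraction $\gamma$ of the edges, and let $(y,y')$ satisfy (4.2). Give each left vertex $i$ a label maximizing $y_{ih}$, and draw the label of each right vertex $j$ from $y'_j$. Edge $(i,j)$ is satisfied with probability at least $\max_hy_{ih}\ge\sum_hy_{ih}^2$. Thus $m^{-1}\sum_{i,h}y_{ih}^2\le\gamma$, and

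$$\operatorname{Var}T\le s^2\gamma+O(m^{-2}).$$

For every $\theta>0$ and every $x\in X$, Chebyshev's inequality gives

$$p(x)\ge\mathsf{Prob}\{F<-\theta\}-\theta^{-2}\big(s^2\gamma+O(m^{-2})\big).$$

Choosing first $\theta$, then $\gamma$ and $m$, makes the right side exceed $\beta$. ∎

**Theorem 3** *Fix $\alpha\in(0,1/2)$ and allow arbitrarily many side constraints.*

*(i) For every $\beta\in(\alpha,2\alpha)$ and every sufficiently large rational $\sigma$, $\mathrm{Gap}(\alpha,\beta)$ is NP-hard for independent identically distributed returns of volatility $\sigma$.*

*(ii) For every rational $\sigma>0$ there is $\beta>\alpha$ such that $\mathrm{Gap}(\alpha,\beta)$ is NP-hard for volatilities at most $\sigma$. If $\sigma>z_\alpha$, this holds for independent identically distributed returns.*

**Proof.** (i) Choose $z$ with $\beta<\Phi(z)<2\alpha$, and then $s$ with $\Phi(z)\Phi(1/s)<\alpha$. Let $F=\exp(\sigma(Z-z))-1$, where $Z$ is scalar. Then $\mathsf{Prob}\{F<0\}=\Phi(z)$. As $\sigma\to\infty$, $F$ tends to $-1$ on $\{Z<z\}$ and to $+\infty$ on $\{Z>z\}$. Hence

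$$\mathsf{Prob}\{F+sN<0\}\to\Phi(z)\Phi(1/s)<\alpha.$$

Apply Proposition 8 with $\sigma'=\sigma$.

(ii) Suppose that the cdf $H$ of some $F\in\mathcal F$ is smooth near zero, with $H(0)=\alpha$ and $H''(0)<0$. Then

$$\mathsf{Prob}\{F+sN<0\}=\mathbb EH(-sN)=\alpha+\tfrac12H''(0)s^2+o(s^2)<\alpha$$

for small $s>0$. Subtracting a small positive constant from $F$ gives (4.1) for some $\beta>\alpha$.

For any $\sigma>0$, take $F$ to be $\cosh(\sigma Z)$ minus its $\alpha$-quantile. The density of $\cosh(\sigma Z)$ at $\cosh(\sigma t)$, $t>0$, is $2\Phi'(t)/(\sigma\sinh\sigma t)$, which has negative derivative.

If $\sigma>z_\alpha$, take $e^{\sigma Z}$ minus its $\alpha$-quantile instead. That quantile is $e^{-\sigma z_\alpha}$, which lies to the right of the mode $e^{-\sigma^2}$. In both cases Proposition 8 applies with $\sigma'=\sigma$. ∎

The reduction and the strong matches of Section 3.3 both depend on the effect of adding normal noise. To measure this effect for a given $\sigma$, define

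$$\Psi_\sigma(\alpha):=\sup\big\{\mathsf{Prob}\{F<0\}:\ F\in\mathcal F,\ s\ge0,\ \mathsf{Prob}\{F+sN<0\}\le\alpha\big\}. \tag{4.3}$$

Taking $s=0$ gives $\Psi_\sigma(\alpha)\ge\alpha$, and the symmetry of $N$ gives $\Psi_\sigma(\alpha)\le2\alpha$. The function is nondecreasing. Its one-sided limits $\Psi_\sigma(\alpha-)$ and $\Psi_\sigma(\alpha+)$ therefore agree except at countably many points.

**Theorem 4** *Fix $\sigma>0$ and $\alpha\in(0,1/2)$. Consider instances with volatilities at most $\sigma$ and arbitrary side constraints.*

*(i) Every fixed level $\beta>\Psi_\sigma(\alpha+)$ can be achieved in randomized time $L^{O(\log n)}$.*

*(ii) For $\alpha<\beta<\Psi_\sigma(\alpha-)$, $\mathrm{Gap}(\alpha,\beta)$ is NP-hard.*

*If the instances and the supremum in (4.3) are both restricted to nonnegative correlations, the same statements hold with polynomial time in (i).*

**Proof.** (i) Choose $\varepsilon>0$ with $\Psi_\sigma(\alpha+\varepsilon)<\beta$, and take a rational $\eta$ as in Proposition 4. If $p(x^*)\le\alpha$, Proposition 7 supplies a strong $\eta$-match $(x,U)$. Apply Proposition 4(ii) with $s^2=\max(0,\|f^*\|^2-\|f_x\|^2)$. It gives

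$$\mathsf{Prob}\{f_x+sN<0\}\le\alpha+\varepsilon,$$

and hence $p(x)\le\Psi_\sigma(\alpha+\varepsilon)<\beta$. The strict inequality leaves room for the errors of selection and bisection.

(ii) By (4.3), some $F$ and $s$ satisfy (4.1). This $F$ is nonconstant, since a negative constant would give $\mathsf{Prob}\{F+sN<0\}\ge1/2$. Shrink its loadings slightly and append a small common positive coordinate, keeping their norms below $\sigma$. Nonnegative inner products then become positive. We can thus round the loadings to rational vectors while preserving (4.1), the volatility bound and, where required, nonnegative correlations. Now apply Proposition 8 with a rational $\sigma'\le\sigma$. ∎

## 5 Conclusions

For long-only lognormal portfolios of bounded volatility, the optimal expected return can be attained in polynomial time at the cost of doubling the shortfall probability, up to arbitrarily small errors. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no smaller factor works for all volatility bounds when arbitrary linear side constraints are allowed. For the simplex problem of [16], level $\alpha+\varepsilon$ can be achieved in quasi-polynomial time, and in polynomial time for nonnegative correlations.

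These are complexity results, and we do not propose the algorithms for practical use. The tolerance in Proposition 4 comes from a compactness argument, and the search trees grow very quickly as it decreases.

Three questions remain open. We do not know whether the factor two can be achieved when the volatilities grow with the input, whether Theorem 2 holds in polynomial time for arbitrary correlations, or what the value of $\Psi_\sigma(\alpha)$ is for small $\sigma$.
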